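\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\RSet}{\mathcal{R}}
\newcommand{\nb}[1]{\mathcal{N}_{#1}}
\newcommand{\Q}[2]{\mathcal{Q}_{#1}^{(#2)}}
\newcommand{\ball}[1]{\mathbb{B}_{#1}}
\newcommand{\id}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\title{The Cost of Exact Defense:\\ Doubly Exponential Lower Bounds for the dDAB Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan et al.\ solve the dynamic Defender-Attacker Blotto (dDAB) game over a horizon $T$ by propagating polyhedral safe sets, from which they obtain the critical resource ratio $\alpha_T$.
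This work determines how large these sets can be and how hard it is to compute $\alpha_T$ exactly.
Our lower bounds hold on connected undirected graphs in which every node is a key node and has a self-loop.
We construct one fixed graph whose safe sets have $2^{2^{\Omega(T)}}$ facets for $T=5,8,11,\dots$.
We prove that deciding whether an integer budget suffices is 2-EXPTIME-complete when $T$ is written in binary, and EXPTIME-complete when it is written in unary.
For infinitely many fixed $T$, the problem unconditionally requires time $N^{\Omega(T)}$ on $N$-node graphs.
A linear program on the game tree matches these bounds up to constants in the exponents.
The main tool is a theorem that realizes, in such a graph, any bounded system of rational linear constraints between neighboring elements of a free group.
It also shows that, on undirected graphs, the safe-set iteration need not terminate and the ratio for indefinite defense need not be an integer, which answers questions of Guan et al.
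\end{abstract}

\section{Introduction}

A team of robots that guards an environment against a mobile adversary has to plan ahead, since a placement that is safe now may leave no safe placement within reach later.
The dynamic Defender-Attacker Blotto (dDAB) game of Guan, Shishika, Marden, Dorothy, Tsiotras and Kumar~\cite{guan} models this task on a graph with $N$ nodes.
Both players move divisible resources along the edges, and the defender loses once it is outnumbered at a key node.
The allocations that guarantee $T$ further steps of defense form polyhedra called \emph{Q-sets}.
The algorithm Q-Prop of~\cite{guan} builds them one step at a time, and they yield both the optimal strategies and the \emph{critical resource ratio} (CRR) $\alpha_T$.

There are reasons to hope that this solution is efficient.
The attacker never needs to split, so its state is a single node, and the defender's problem is convex.
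Undirected graphs look especially well behaved: in the experiments of~\cite{guan}, Q-Prop always stopped within $N$ rounds on such graphs, and the limiting ratio was always an integer.
However, no bound on the size of the Q-sets or on the running time is given there.

In this work, we show that the Q-sets of one fixed undirected graph grow doubly exponentially with the horizon.
A linear program on the game tree computes $\alpha_T$ in singly exponential time, so one of the two exponentials can be avoided.
We prove that no exact algorithm for general undirected graphs avoids the other.

\subsection{Related Work}

\paragraph*{The dDAB game:}
The game was introduced in~\cite{shishika}, with all nodes key, and was characterized on general graphs in~\cite{guan}.
A variant with limited sensing is studied in~\cite{chen}.
These works bound the amount of resource that the defender needs.
They do not give lower bounds on the description or the computation of its strategies.

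\paragraph*{Guarding games on graphs:}
\v{S}\'amal and Valla~\cite{samal} proved that a guarding game with indivisible cops on directed graphs is E-complete.
Divisible tokens have been introduced into such games as a relaxation that gives access to linear programming, for instance in the spy game~\cite{cohen} and in eternal domination~\cite{devvrit}.
Closest to our setting is the framework of Giroire, Nisse, P\'erennes and Soares~\cite{giroire}, who decide fractional games with a bounded number of turns by linear programming techniques.
In the dDAB game with a binary horizon, the divisible version turns out to be strictly harder than the indivisible one (Remark~\ref{rmk:robots}).

\paragraph*{Multistage linear optimization:}
Writing one copy of the decision variables for each history of the adversary is standard in min-max control~\cite{scokaert}, and our upper bounds use nothing more.
Known lower bounds include PSPACE-hardness of multistage stochastic programs with decision-dependent distributions~\cite{dyer} and hardness of discrete robust problems in the polynomial hierarchy~\cite{goerigk}.
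They do not apply to the dDAB game, where the defender's decisions are continuous and the only data are an unweighted graph, a budget and a horizon.

\paragraph*{Borrowed techniques:}
Checking a long chain by subdividing it and challenging one part goes back to Savitch~\cite{savitch}, and a similar compression was used for real addition by Fischer and Rabin~\cite{fischer}.
Producing a polygon with many vertices by repeated folding is due to Ben-Tal and Nemirovski~\cite{bental}; we use the version for the parabola in Yarotsky~\cite{yarotsky}.
Our encoding of Turing machines follows Siegelmann and Sontag~\cite{siegelmann}, and we bound the size of lifted descriptions by counting faces, as in Goemans~\cite{goemans}.

\subsection{Contributions}

Call a graph \emph{plain} if it is connected and undirected, and every node is a key node with a self-loop.
We obtain three results on plain graphs:
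\begin{enumerate}
\item For each $r\ge2$ there is a graph with $r^{O(1)}$ nodes that has, for every $k\geq1$, a Q-set of horizon $3k+2$ with more than $2^{r^k-1}$ facets (Theorem~\ref{thm:size}). The general upper bound is $2^{N^{O(T)}}$.
\item Deciding $\alpha_T\le X$ for an integer $X$ is 2-EXPTIME-complete for binary $T$ and EXPTIME-complete for unary $T$. For infinitely many fixed $T$ it requires time $N^{\Omega(T)}$ (Theorem~\ref{thm:crr}). The general upper bound is $N^{O(T)}$.
\item Q-Prop need not converge in finitely many rounds, and $\alpha_\infty$ need not be an integer (Corollary~\ref{cor:undirected}).
\end{enumerate}
None of the bounds depends on a complexity assumption. They concern exact solutions, and we make no claim about approximation.

The main difficulty is that an undirected graph gives little control over either player.
The attacker can enter every gadget, run it backwards, and start anywhere.
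Theorem~\ref{thm:realization} shows that the defender can nevertheless be forced to obey arbitrary linear constraints.
Lemma~\ref{lmm:pin} then uses the horizon itself to impose an initial condition.

\section{Problem Formulation}

\subsection{Dynamics and Safe Sets}

Let $\graph=(\mathcal V,\mathcal E)$ be strongly connected, with $N\ge2$ nodes and a set $\mathcal V_{\mathrm{key}}$ of key nodes.
We write $\nb i$ for the out-neighbors of $i$, so that $i\in\nb i$ in a plain graph.
The attacker's resource is normalized to one.
A defender allocation is a vector $\x\in\R^N_{\ge0}$, and $\Delta_X$ is the set of allocations with total $X$.
For $S\subseteq\mathcal V$, we write $\x(S)$ for the resource on $S$ and $\ones_S$ for the indicator vector of $S$.

In one move, the resource on each node $i$ is distributed over $\nb i$.
The set of possible results is the reachable set $\RSet(\x)$.
Separate parts of the resource can move independently, and on an undirected graph every move can be reversed.
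The Q-sets are
\begin{equation}\label{eqn:Q}
\begin{aligned}
\Q0i&=\{\x\ge0 \mid [\x]_j\ge1\ \ \forall j\in\nb i\cap\mathcal V_{\mathrm{key}}\},\\
\Q ki&=\{\x\in\Q0i \mid \RSet(\x)\cap\Q{k-1}j\ne\emptyset\ \ \forall j\in\nb i\},\qquad k\ge1.
\end{aligned}
\end{equation}
Thus, on a plain graph, the attacker walks for $k$ steps from $i$, and after each step the defender has one move to cover every neighbor of the attacker with one unit.

By~\cite[Theorems~3 and~7]{guan}, the Q-sets are polyhedra, and the least budget that defends through time $T$ against every attacker, splitting or not, is
\[
\alpha_T=\max_{i\in\mathcal V}\ \min\{\ones^\top\x \mid \x\in\Q Ti\}.
\]
The Q-sets decrease with $k$ and are closed under adding resource.
Hence they are full-dimensional, and $\alpha_T\le X$ if and only if every $\Q Ti$ meets $\Delta_X$.
The least budget for indefinite defense is denoted by $\alpha_\infty$.
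For it, too, it suffices to consider attackers that do not split~\cite[Corollary~2]{guan}.

\subsection{Research Problems}

\begin{problem}\label{prob:size}
How many facets can $\Q Ti$ have?
\end{problem}

\begin{problem}\label{prob:crr}
Given a plain graph and positive integers $X\le N$ and $T$, decide whether $\alpha_T\le X$.
\end{problem}

Running times refer to multitape Turing machines, and completeness refers to polynomial-time many-one reductions.
The following standard argument gives the upper bounds that we will match.

\begin{proposition}[Upper Bounds]\label{prop:upper}
For every graph and every $T\ge1$, the set $\Q Ti$ is the projection of a polyhedron with $N^{O(T)}$ inequalities.
It has at most $2^{N^{O(T)}}$ faces, and $\alpha_T$ can be computed in time $N^{O(T)}$.
\end{proposition}

\begin{proof}
Unroll~\eqref{eqn:Q}.
For each of the at most $N^{T+1}$ walks from $i$ with at most $T$ steps, introduce an allocation that covers the key neighbors of its last node.
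For each extension of a walk by one step, introduce an edge flow between the two allocations.
All coefficients are $0$ or $\pm1$, so linear programming gives the time bound.
A polyhedron with $n$ inequalities has at most $2^n$ nonempty faces, and distinct faces of a projection have distinct faces as preimages.
\end{proof}

\section{Linear Constraints on Undirected Graphs}

\subsection{Tree Systems}

The possible histories of an attacker that may walk backwards are naturally described by a free group.
For a finite nonempty alphabet $A$, let $\ball k$ be the set of reduced words of length at most $k$ in the free group on $A$, and let $\id$ be the empty word.
Joining $g$ to $ga$ for all group elements $g$ and all $a\in A$ gives the Cayley tree, in which $\ball k$ is the ball of radius $k$ around $\id$.

\begin{definition}[Tree System]
A tree system of dimension $d$ consists of an alphabet $A$ and nonempty polytopes $\Gamma_a\subseteq[0,1]^d\times[0,1]^d$, $a\in A$, given by linear inequalities with rational coefficients in binary.
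A labeling $z:\ball k\to[0,1]^d$ is \emph{valid} if
\[
\big(z(g),z(ga)\big)\in\Gamma_a\qquad\text{whenever } a\in A\text{ and } g,ga\in\ball k.
\]
We write $Z_k$ for the set of labels $z(\id)$ of valid labelings of $\ball k$.
\end{definition}

\begin{theorem}[Realization]\label{thm:realization}
From a tree system one can compute in polynomial time a plain graph, a node $o$, an integer $X\le N$, and an injective affine map $\iota:\R^d\to\{\x\in\R^N\mid\ones^\top\x=X\}$ such that, for all $k\ge1$,
\begin{enumerate}
\item[(a)] $\Q{3k-1}o\cap\Delta_X=\iota(Z_k)$;
\item[(b)] $\alpha_{3k-1}\le X$ if and only if $Z_k\ne\emptyset$.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem.
The attacker walks on a small control graph, and covering its neighbors ties up all of the defender's resource except a reserve.
The position of the reserve encodes a label.
The attacker enforces the constraints by threatening to step onto test nodes.
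When it does leave the control graph, it releases enough resource to make the excursion harmless.

\subsection{Graph Construction}

\paragraph*{Control graph:}
Let $H$ have a node $o$ and, for each $a\in A$, two further nodes $a^+,a^-$ that form a triangle with $o$.
To each \emph{control node} $v$ of $H$ we attach a polytope $P_v$ of points $\zeta=(z,z')\in[0,1]^{2d}$:
\[
P_o=\{(z,z)\mid z\in[0,1]^d\},\qquad P_{a^+}=P_{a^-}=\Gamma_a.
\]
The edge $oa^+$ \emph{locks} the first $d$ coordinates, the edge $a^-o$ locks the last $d$, and the edge $a^+a^-$ locks all of them.
Points at the two ends of an edge are \emph{compatible} if they agree on the locked coordinates.

\paragraph*{Registers:}
Put $\zeta_0=1$, and write all inequalities of all $P_v$ as $\sum_{j=0}^{2d}c_j\zeta_j\ge0$ with integers $|c_j|<2^L$.
For each $0\le j\le 2d$, take one register holding $\zeta_j$ and, for each $1\le\ell\le L$, two registers holding $2^{-\ell}\zeta_j$.
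This defines an injective affine map $\phi:[0,1]^{2d}\to[0,1]^n$ with $n=(2d+1)(2L+1)$.

Each set $\phi(P_v)$ is cut out of $[0,1]^n$ by inequalities with coefficients $0,\pm1$ and integer right-hand sides.
Indeed, we require that $\zeta_0=1$, that twin registers are equal, and that twins sum to a register of the preceding level.
We then divide each inequality of $P_v$ by $2^L$ and expand every $|c_j|$ in binary.
An edge of $H$ that locks coordinate $j$ is said to lock the register holding $\zeta_j$.

\paragraph*{Boards and tests:}
Each control node $v$ has a \emph{board} $B_v=\{v\}\times\{1,\dots,n\}\times\{0,1\}$.
Let $\mu_v(\zeta)$ be the allocation with $\phi_j(\zeta)$ on $(v,j,1)$ and $1-\phi_j(\zeta)$ on $(v,j,0)$.
A \emph{test} of $v$ is a pair $(S,m)$ with $S\subseteq B_v$ and $m$ a positive integer, and an allocation $\w$ \emph{passes} it if $\w(S)\ge m$.
Each inequality $\sum_{j\in J^+}\phi_j-\sum_{j\in J^-}\phi_j\ge b$ in the description of $\phi(P_v)$ gives the test
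\[
S=\{(v,j,1)\mid j\in J^+\}\cup\{(v,j,0)\mid j\in J^-\},\qquad m=b+|J^-|,
\]
which we omit if $m\le0$.
We add the tests $(\{(v,j,0),(v,j,1)\},1)$ for all $j$, and two separate copies of $(B_v,n)$.
For an allocation $\w$ of total $n$ supported on $B_v$, it follows that
\begin{equation}\label{eqn:tests}
\w\text{ passes all tests of }v\iff\w\in\mu_v(P_v).
\end{equation}
Since $P_v\ne\emptyset$, every test has $m\le n$.

\paragraph*{Nodes and edges:}
The \emph{near nodes} are the control nodes and one node $\tau$ for each test.
The \emph{far nodes} are the board nodes and, for each test $\tau=(S,m)$, a \emph{depot} $h_\tau$ and $m+1$ \emph{alarms}.
Every near or far node $u$ is the end $u_0=u$ of its own path $u_0u_1u_2u_3u_4$, called its \emph{post}, whose other four nodes are new.
Besides the posts and all self-loops, the graph has the following edges.
\begin{enumerate}
\item[(E1)] The edges of $H$, and an edge $v\tau$ for each test $\tau$ of $v$.
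\item[(E2)] For each edge $vv'$ of $H$ and each register $j$, an edge between $(v,j,\beta)$ and $(v',j,\beta')$ whenever $\beta=\beta'$ or $vv'$ does not lock $j$.
\item[(E3)] Each alarm of $\tau=(S,m)$ is joined to $\tau$, to $h_\tau$, and to all of $S$.
\item[(E4)] Each depot is joined to all depots and all board nodes.
\item[(E5)] Each control node $v$ is joined to $u_2,u_3,u_4$ for every far $u$, and to $u_1,u_2,u_3$ for every near $u$. It is also joined to $u_4$ for every near $u$ that is neither $v$ nor joined to $v$ in (E1).
\end{enumerate}
All nodes are key nodes.
The graph is plain and has polynomial size.
For every control node $v$, the set $\nb v$ consists of exactly three nodes of each far post and four nodes of each near post.
Hence $X=|\nb v|+n$ does not depend on $v$.
Since there are more than $n$ posts, $X\le N$.
We define
\[
\x_v(\zeta)=\ones_{\nb v}+\mu_v(\zeta),\qquad \iota(z)=\x_o\big((z,z)\big),
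\]
and extend $\iota$ affinely to $\R^d$.

\subsection{Necessity and Sufficiency}

\begin{lemma}[Necessity]\label{lmm:nec}
Let $v$ be a control node.
Every $\x\in\Q1v\cap\Delta_X$ equals $\x_v(\zeta)$ for some $\zeta\in P_v$.
If $vv'$ is an edge of $H$ and $\x_{v'}(\zeta')\in\RSet(\x_v(\zeta))$, then $\zeta$ and $\zeta'$ are compatible.
\end{lemma}

\begin{proof}
The vector $\w=\x-\ones_{\nb v}$ is nonnegative and has total $n$.
For a test $\tau=(S,m)$ of $v$, let $U_\tau$ consist of $\tau$, $h_\tau$, and the nodes $u_0,u_1$ for every alarm $u$ of $\tau$.
These sets are disjoint from each other and from the boards.

If the attacker steps to $\tau$, the defender must cover the $m+1$ alarms in one move.
All their neighbors lie in $S\cup U_\tau$, so $\x(S\cup U_\tau)\ge m+1$.
The only node of $S\cup U_\tau$ in $\nb v$ is $\tau$, and therefore
\[
\w(S\cup U_\tau)\ge m.
\]
For the two copies $\tau,\tau'$ of $(B_v,n)$, this places the support of $\w$ in $(B_v\cup U_\tau)\cap(B_v\cup U_{\tau'})=B_v$.
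So $\w$ passes every test of $v$, and~\eqref{eqn:tests} gives the first claim.

Suppose that $vv'$ locks register $j$.
The only neighbor of $(v',j,\beta)$ in $\nb v\cup B_v$ is $(v,j,\beta)$.
Taking $\beta=1$ and $\beta=0$ gives $\phi_j(\zeta')\le\phi_j(\zeta)$ and $1-\phi_j(\zeta')\le1-\phi_j(\zeta)$.
\end{proof}

For the converse, say that every $\zeta\in P_v$ \emph{survives} $0$ moves at $v$.
It survives $t+1$ moves at $v$ if each neighbor $v'$ of $v$ in $H$ has a compatible point that survives $t$ moves at $v'$.
By induction, a point that survives $t+1$ moves also survives $t$ moves.

\begin{lemma}[Sufficiency]\label{lmm:suf}
Suppose that each control node $v$ has a point $\zeta_v^*$ that survives $T$ moves at $v$.
Then $\x_v(\zeta^*_v)\in\Q Tv$ for every control node $v$, and $\alpha_T\le X$.
\end{lemma}

\begin{proof}
We give a strategy that can be started at any node.
Let $i$ be the attacker's position.
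We divide the resource into three groups, and check that each group needs one move per attacker step and that together they cover $\nb i$.

\textit{Far guards:}
Set $\kappa(i)=0$ if $i\in\{u_0,u_1\}$ for a far node $u$.
Set $\kappa(i)=1$ if $i$ is a test node or $i=u_2$ for a far node $u$.
Set $\kappa(i)=2$ otherwise.
On every far post, three units occupy the nodes with indices $\kappa(i),\kappa(i)+1,\kappa(i)+2$.
No edge joins a node with $\kappa=0$ to a node with $\kappa=2$, so these units shift by at most one position per step.

If $i$ is not a test node, the nodes of $\nb i$ on far posts have indices in $\{0,1,2\}$, $\{1,2,3\}$ or $\{2,3,4\}$ when $\kappa(i)$ is $0$, $1$ or $2$, respectively.
So they are covered.
If $i$ is a test node, the nodes of $\nb i$ on far posts are its alarms, which the other two groups will cover.

\textit{Near guards:}
Each near node $u$ has four units.
Suppose first that $u$ is a control node or that $i\ne u$.
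Then some node of the post of $u$ lies outside $\nb i$.
This follows from (E5) if $i$ is a control node.
If $i=u_s$ with $s\ge1$, then $\nb i$ meets the post within $\{u_0,u_{s-1},u_s,u_{s+1}\}$, and in the remaining cases it meets the post within $\{u_0\}$.
The four units occupy the whole post except the node of largest index outside $\nb i$.
Any two such placements are one move apart, since the units between the two empty positions can shift together.

If $i=u=\tau$ is a test node, the four units occupy $\tau_0,\tau_1,\tau_2$ and the first alarm of $\tau$.
The neighbors of $\tau$ other than itself are its control node, its alarms, and $\tau_1$.
None of them is adjacent to $\tau_4$.
So just before the attacker enters $\tau$, and just after it leaves, the units are on $\tau_0,\dots,\tau_3$, which is one shift away.
In all cases, the nodes of $\nb i$ on near posts are covered.

\textit{Reserve:}
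The remaining $n$ units are placed as follows.
\begin{itemize}
\item If $i$ is a control node $v$, they form $\mu_v(\zeta)$, where $\zeta$ survives the remaining number of moves. At the start, or when the attacker arrives from outside $H$, take $\zeta=\zeta_v^*$. When it stays, keep $\zeta$. When it moves along $H$, take the compatible point given by the definition of survival.
\item If $i$ is a test node $\tau=(S,m)$, one unit is on each of the other $m$ alarms, and the rest is on $h_\tau$.
\item Otherwise, everything is on one depot. If $i$ is adjacent to a test node $\tau$, which is then unique, this depot is $h_\tau$.
\end{itemize}
By (E2), compatible board placements are one move apart.
By (E4), each depot placement is one move from every board placement and every depot placement.
By (E3), the placement for a test $\tau$ of $v$ is one move from the placement on $h_\tau$.
It is also one move from each $\mu_v(\zeta)$ with $\zeta\in P_v$: by~\eqref{eqn:tests}, $m$ units can go from $S$ to the alarms while the rest goes to $h_\tau$.
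Distinct test nodes are not adjacent and moves are reversible, so this accounts for every attacker step.

The strategy uses $X$ units and covers $\nb i$ for $T$ steps.
When $i$ is a control node $v$, the guards occupy exactly $\nb v$, so the allocation is $\x_v(\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realization}]
Replace each edge $(g,ga)$ of the Cayley tree by a path $g,(g,a^+),(g,a^-),ga$.
Map each group element to $o$ and each $(g,a^\pm)$ to $a^\pm$.
This map sends the neighbors of every vertex bijectively onto the neighbors of its image in $H$.

Let $z$ be a valid labeling of $\ball k$.
Assign the point $(z(g),z(g))$ to $g$ and the point $(z(g),z(ga))$ to $(g,a^\pm)$.
Every vertex within distance $3k$ of $\id$ then has a point in the polytope of its image, and adjacent points are compatible.
Hence the points within distance one of $\id$ survive $3k-1$ moves.
These vertices map bijectively onto the control nodes.
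Lemma~\ref{lmm:suf} now gives $\iota(z(\id))\in\Q{3k-1}o$ and $\alpha_{3k-1}\le X$.

Conversely, let $\x\in\Q{3k-1}o\cap\Delta_X$.
Assign $\x$ to $\id$ and apply~\eqref{eqn:Q} along the subdivided tree, moving away from $\id$.
A vertex at distance $t\le3k-2$ with image $v$ receives an allocation in $\Q{3k-1-t}v\cap\Delta_X\subseteq\Q1v$.
By Lemma~\ref{lmm:nec}, this allocation encodes a point of $P_v$, and adjacent points are compatible.
For $g\in\ball{k-1}$, write the point at $g$ as $(z(g),z(g))$.
The locks show that $(z(g),z(ga))\in\Gamma_a$ whenever $g,ga\in\ball{k-1}$.

A word of length $k$ lies on exactly one edge of $\ball k$.
The subdivision vertex of this edge at distance $3k-2$ carries a point of the corresponding $\Gamma_a$.
One half of that point is locked to the label of the inner endpoint, and we label the word with the other half.
The labeling is valid and $\x=\iota(z(\id))$.
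This proves (a).
Finally, $\alpha_{3k-1}\le X$ implies that $\Q{3k-1}o$ meets $\Delta_X$, so (a) gives the remaining direction of (b).
\end{proof}

\section{Size of the Q-sets}

This section answers Problem~\ref{prob:size}.

\begin{theorem}[Doubly Exponential Q-sets]\label{thm:size}
For every integer $r\ge2$ there are a plain graph $\graph_r$ with $N=r^{O(1)}$ nodes and a node $o$ such that, for all $k\ge1$, the set $\Q{3k+2}o$
\begin{enumerate}
\item[(a)] has more than $2^{r^k-1}$ facets and at least $2^{(r^k-1)/N}-N$ vertices;
\item[(b)] is not the projection of a polyhedron with fewer than $r^k$ inequalities.
\end{enumerate}
\end{theorem}

On the fixed graph $\graph_2$, any implementation of Q-Prop that lists vertices or facets therefore needs time $2^{2^{\Omega(T)}}$ to reach horizon $T$.
Since $r^k=N^{\Omega(T)}$ for $T=3k+2$, both size bounds of Proposition~\ref{prop:upper} are tight up to the constant in $O(T)$.

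\subsection{Long Chains}

Let $M\subseteq[0,1]^e\times[0,1]^e$ be a rational polytope.
An \emph{$M$-chain of length $m$} is a sequence $\xi_0,\dots,\xi_m$ with $(\xi_t,\xi_{t+1})\in M$ for all $t<m$.
We will check a chain of length $r^k$ inside a ball of radius $k+1$.

Since the relations of a tree system apply at every group element, we need a way to switch them off.
For an affine function $\ell$, the constraint ``$\ell\le0$ \emph{unless} $\sigma$'' means $\ell\le K\sigma$, where $K$ is the sum of the absolute values of the coefficients of $\ell$, including the constant term.
It enforces $\ell\le0$ when $\sigma=0$, and it is void on the unit cube when $\sigma\ge1$.
For a list of linear constraints, we apply this to each inequality.

We also need to recognize depth $k$.
A \emph{clock} consists of a rational affine map $\psi:\R\to\R$ and a rational $\delta>0$.
A value $\chi$ \emph{expires at time $k$} if $\chi,\psi(\chi),\dots,\psi^{k-1}(\chi)\in[0,1-\delta]$ and $\psi^k(\chi)=1$.

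\begin{lemma}[Subdivision]\label{lmm:chain}
From $M$, a clock, and $r\ge2$ in unary, one can compute in polynomial time a tree system with labels $(\xi^0,\dots,\xi^r;\chi;\sigma,\rho)\in[0,1]^{e(r+1)+3}$ that has the following property.
If $\chi$ expires at time $k\ge1$, then
\[
(\xi,0,\dots,0,\xi^*;\chi;1,0)\in Z_{k+1}
\iff\text{there is an $M$-chain of length $r^k$ from $\xi$ to $\xi^*$.}
\]
\end{lemma}

\begin{proof}
The alphabet is $\{a_0,\dots,a_r\}$, and bars mark the second label of a pair.
The relation $\Gamma_{a_0}$ requires, unless $\rho$,
\[
\bar\xi^0=\xi^0,\qquad\bar\xi^r=\xi^r,\qquad\bar\chi=\chi,\qquad\bar\sigma=0.
\]
For $1\le j\le r$, the relation $\Gamma_{a_j}$ requires, unless $\sigma$,
\[
\bar\xi^0=\xi^{j-1},\quad\bar\xi^r=\xi^j,\quad\bar\chi=\psi(\chi),\quad\bar\sigma=0,\quad
\big[(\bar\xi^0,\bar\xi^r)\in M\text{ unless }(1-\bar\chi)/\delta\big].
\]
These relations are nonempty, since they are void when $\sigma=\rho=1$.
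Call a word $a_0a_{j_1}\cdots a_{j_t}$ with $0\le t\le k$ and $j_1,\dots,j_t\ge1$ \emph{active of depth $t$}.

In a valid labeling with the stated label at $\id$, an active word of depth $t$ has $\sigma=0$ and clock value $\psi^t(\chi)$.
Hence $(\xi^0,\xi^r)\in M$ at each of the $r^k$ active words of depth $k$.
In lexicographic order, these pairs form a chain from $\xi$ to $\xi^*$.

Conversely, given a chain, divide it recursively into $r$ equal parts, indexed by the active words.
Label an active word of depth $t<k$ with the $r+1$ division points of its part.
At depth $k$, use the two endpoints and set the other $\xi^j$ to zero.
Give an active word of depth $t$ the clock value $\psi^t(\chi)$ and $(\sigma,\rho)=(0,1)$.
Give $\id$ the stated label, and every other word any label with $\sigma=\rho=1$.
The only constraints in force are those on $(\id,a_0)$ and those between an active word and its active extensions, and they hold.
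\end{proof}

\subsection{A Polygon with Many Vertices}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $M$ consist of the pairs $((\lambda,\eta),(\lambda',\eta'))\in[0,1]^4$ with
\[
\lambda'\le2\lambda,\qquad\lambda'\le2-2\lambda,\qquad4\eta\le\lambda'+\eta'.
\]
Let $C_m$ be the set of starting points of $M$-chains of length $m\ge2$ that end at $(0,0)$.
It is a convex polygon.

Put $f(\lambda)=\lambda(1-\lambda)$.
If a pair in $M$ has $\eta'\le f(\lambda')$, then
\[
\eta\le\tfrac14\big(\lambda'+f(\lambda')\big)=f(\lambda'/2)\le f(\lambda),
\]
because $\lambda'/2\le\min\{\lambda,1-\lambda\}$.
By backward induction, $C_m\subseteq\{\eta\le f(\lambda)\}$.
On the other hand, $M$ contains $((\lambda,f(\lambda)),(\lambda',f(\lambda')))$ for $\lambda'=2\min\{\lambda,1-\lambda\}$.
Iterating this step takes each $\lambda=j/2^{m-1}$, $0\le j\le2^{m-1}$, into $\{0,1\}$ after $m-1$ steps and to $0$ after $m$ steps.
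So $C_m$ contains $2^{m-1}+1$ points of the parabola.
Since $f$ is strictly concave, all of them are vertices, and $C_m$ has more than $2^{m-1}$ edges.

Apply Lemma~\ref{lmm:chain} with $\psi(\chi)=2\chi$ and $\delta=1/2$, and let $\graph_r$ be the graph given by Theorem~\ref{thm:realization}.
It has $r^{O(1)}$ nodes and does not depend on $k$.
The value $2^{-k}$ expires at time $k$.
Hence the intersection of $\Q{3k+2}o$ with the plane
\[
\big\{\iota(\xi,0,\dots,0;2^{-k};1,0)\mid\xi\in\R^2\big\}
\]
is an affine copy of $C_{r^k}$.
The facet inequalities of $\Q{3k+2}o$ define this polygon within the plane, so there are more than $2^{r^k-1}$ of them.

The extreme rays of a Q-set are the $N$ coordinate directions, and each facet is determined by $N$ of the vertices and rays.
A Q-set with $V$ vertices thus has at most $(V+N)^N$ facets, which completes (a).
Part (b) follows from the face count in the proof of Proposition~\ref{prop:upper}.
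\end{proof}

\section{The Critical Resource Ratio}

Theorem~\ref{thm:size} limits methods that represent the Q-sets as polyhedra.
The next result applies to every algorithm.

\begin{theorem}[Complexity of the CRR]\label{thm:crr}
Problem~\ref{prob:crr} has the following complexity.
\begin{enumerate}
\item[(a)] It is 2-EXPTIME-complete if $T$ is written in binary.
\item[(b)] It is EXPTIME-complete if $T$ is written in unary.
\item[(c)] There is a constant $c>0$ such that, for every sufficiently large fixed $T\equiv5\pmod 6$, it cannot be solved in time $O(N^{cT})$.
\end{enumerate}
\end{theorem}

The proof needs two more tools.
We must impose an initial condition although the defender chooses its initial allocation, and we must express a computation by convex constraints.

\subsection{Imposing an Initial Condition}

A tree system treats all group elements alike, so it cannot refer to $\id$ directly.
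We recognize $\id$ as the only element of $\ball k$ through which two different axes both have full length.

\begin{lemma}[Initial Condition]\label{lmm:pin}
Given a tree system, a rational polytope $P\subseteq[0,1]^d$ described by inequalities, and $k\ge1$ in binary, one can compute in polynomial time a tree system whose set $Z_k'$ is nonempty if and only if $Z_k\cap P\ne\emptyset$.
\end{lemma}

\begin{proof}
Add two letters $b_1,b_2$ and four coordinates $t_1,t_2,\sigma_1,\sigma_2$, which the old relations ignore.
With bars again marking the second label, $\Gamma_{b_j}$ requires
\[
\bar t_j=t_j+\frac1{2k},\qquad\bar\sigma_j=\sigma_j,\qquad\bar t_j+\frac{\sigma_j}{2k}\le1.
\]
In addition, $\Gamma_{b_1}$ requires that the old part of the first label lies in $P$ unless $\sigma_1+\sigma_2$.
Both relations are nonempty, as $t_j=0$ and $\sigma_1=\sigma_2=1$ show.

Consider a valid labeling of the new system.
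The path from $b_j^{-k}$ to $b_j^k$ has $2k$ edges, so $t_j=1$ at its end.
This forces $\sigma_j=0$ on the whole path, and in particular at $\id$.
The constraint on $(\id,b_1)$ then puts the old part of the label of $\id$ in $P$.
Restricting to words in the old alphabet gives a point of $Z_k\cap P$.

Conversely, take a valid labeling $z$ of the old system with $z(\id)\in P$.
We first extend the old coordinates to the new ball.
Every reduced word has a unique form $hg$, where $g$ is its longest suffix in the old letters and their inverses.
Give it the old coordinates $z(g)$.
An edge with an old letter changes $g$ and preserves $h$, so all old relations hold.

Each coset of the subgroup $\langle b_j\rangle$ is a line in the Cayley tree, and its intersection with the ball is a path or is empty.
The path has $2k$ edges if it contains $\id$, and at most $2k-2$ edges otherwise.
On each such path, let $t_j$ increase from $0$ in steps of $1/(2k)$.
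Set $\sigma_j=0$ on the path through $\id$ and $\sigma_j=1$ on the others.
Since $\langle b_1\rangle\cap\langle b_2\rangle=\{\id\}$, we have $\sigma_1+\sigma_2\ge1$ at every word other than $\id$.
The labeling is therefore valid.
\end{proof}

\subsection{Computations as Chains}

A \emph{machine} will mean a deterministic one-tape Turing machine with tape symbols $0$ (blank) and $1$, whose input bits are written as $10$ and $11$.
We write $s_+$ for the componentwise positive part of a vector $s$.

\begin{lemma}[Machine Simulation, after~\cite{siegelmann}]\label{lmm:machine}
For every machine there are integers $D,\Lambda$ and a rational $D\times D$ matrix $W$ with the following property.
From an input $w$ one can compute, in quadratic time, a rational vector $s_0$ such that the sequence
\begin{equation}\label{eqn:relu}
s_{t+1}=(Ws_t)_+
\end{equation}
stays in $[0,\Lambda]^D$.
If the machine halts on $w$ after $h$ steps, then $s_t=0$ for all $t\ge3h+3$.
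If it never halts, then $s_t\ne0$ for all $t$.
\end{lemma}

\begin{proof}
See Appendix~\ref{appdx:machine}.
\end{proof}

The relation~\eqref{eqn:relu} is not convex.
We relax it to $s_{t+1}\ge Ws_t$ and $s_{t+1}\ge0$, and restore equality by complementary slackness for the objective $\sum_t\theta^t\ones^\top s_t$.
The dual variables travel along the chain together with the state.

Fix a rational $\theta>0$ so small that $\theta W^\top$ maps $[0,3/2]^D$ into $[-1/2,1/2]^D$.
Consider triples $(s,p,\gamma)$ in the box $[0,\Lambda]^D\times[-1/2,1/2]^D\times[-\Lambda D,\Lambda D]$.
Let $M$ consist of the pairs $((s,p,\gamma),(s',p',\gamma'))$ of such triples for which some $y\in\R^D$ satisfies
\begin{equation}\label{eqn:M}
s'\ge Ws,\qquad0\le y\le\ones+p',\qquad p=\theta W^\top y,\qquad\gamma=\theta(\gamma'+\ones^\top s').
\end{equation}
This is a rational polytope that depends only on the machine.
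Let $I$ be the polytope of triples in the box with $s=s_0$ and $\gamma=p^\top s_0$.

\begin{lemma}[Exactness]\label{lmm:dual}
There is an $M$-chain of length $m$ from a point of $I$ to $(0,0,0)$ if and only if the sequence~\eqref{eqn:relu} has $s_m=0$.
\end{lemma}

\begin{proof}
Given $p=\theta W^\top y$, the last equation in~\eqref{eqn:M} is equivalent to
\begin{equation}\label{eqn:gap}
\gamma-p^\top s=\theta\Big[(\gamma'-p'^\top s')+(\ones+p'-y)^\top s'+y^\top(s'-Ws)\Big].
\end{equation}
In every step of a chain, the last two terms are inner products of nonnegative vectors.
The gap $\gamma-p^\top s$ is zero at both ends of the chain, so these terms vanish in every step.
Consider a coordinate $j$.
If $y_j>0$, then $s_j'=(Ws)_j$.
If $y_j=0$, then $1+p_j'-y_j\ge1/2$, and so $s_j'=0$.
Together with $s'\ge Ws$ and $s'\ge0$, this gives $s'=(Ws)_+$.
Thus the chain follows~\eqref{eqn:relu}, and $s_m=0$.

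Conversely, let $s_m=0$.
Start with $p=0$ at time $m$ and go backwards.
In each step, put $y_j=1+p_j'$ if $s_j'>0$ and $y_j=0$ otherwise, and put $p=\theta W^\top y$.
Set $\gamma=p^\top s$ at all times.
The triples stay in the box by the choice of $\theta$, and both sides of~\eqref{eqn:gap} are zero.
Hence they form the required chain.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:crr}]
The upper bounds in (a) and (b) follow from Proposition~\ref{prop:upper}.

Fix a machine, and let an input $w$ and integers $r\ge2$, $k\ge1$ be given.
Rescale the box above to a unit cube, and let $\xi^*$ be the image of $(0,0,0)$.
Apply Lemma~\ref{lmm:chain} with $\psi(\chi)=\chi+1/k$ and $\delta=1/k$, so that the value $0$ expires at time $k$.
Next, apply Lemma~\ref{lmm:pin} with radius $k+1$ and
\[
P=\{(\xi,0,\dots,0,\xi^*;0;1,0)\mid\xi\in I\}.
\]
Finally, apply Theorem~\ref{thm:realization}.
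By Lemma~\ref{lmm:dual}, the resulting plain graph satisfies $\alpha_{3k+2}\le X$ if and only if $s_{r^k}=0$.
Therefore,
\begin{equation}\label{eqn:reduction}
\begin{aligned}
\alpha_{3k+2}&\le X&&\text{if the machine halts on $w$ within $r^k/3-1$ steps},\\
\alpha_{3k+2}&>X&&\text{if it never halts on $w$}.
\end{aligned}
\end{equation}
The construction takes time $O\big((|w|+r+\log k)^{C}\big)$.
The implied constant depends on the machine, but the exponent $C$ does not.

A language decidable in time $t(|w|)\ge|w|$ has a machine that halts in $O(t(|w|)^2)$ steps on its members and never halts on other inputs~\cite[Chapter~1]{arora}.
For a language in 2-EXPTIME, the halting time is at most $2^{2^{q(|w|)}}$ for some polynomial $q$.
Take $r=2$ and $k=2^{q(|w|)}+3$.
Then $T=3k+2$ has polynomially many digits, and~\eqref{eqn:reduction} proves (a).
For a language in EXPTIME, the halting time is at most $2^{q(|w|)}$, and $r=2$, $k=q(|w|)+3$ proves (b).

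For (c), let $\ell\ge\max\{11,C\}$ be an integer.
By the time hierarchy theorem~\cite[Chapter~3]{arora}, some language is decidable in time $O(|w|^{\ell+1})$ but not in time $O(|w|^\ell)$.
Its machine halts on members in $O(|w|^{2\ell+2})$ steps.
Take $r=|w|$ and $k=2\ell+3$, so that $T=6\ell+11$.
For all long enough $w$, \eqref{eqn:reduction} decides membership, and $N=O(|w|^C)$.
Put $c=1/(7C)$.
An algorithm for this horizon with running time $O(N^{cT})$ would decide the language in time
\[
O\big(|w|^C+|w|^{(6\ell+11)/7}\big)=O(|w|^\ell),
\]
which is a contradiction.
\end{proof}

\begin{remark}[Indivisible Robots]\label{rmk:robots}
Suppose that $X\le N$ indivisible robots defend a plain graph against one attacker robot.
There are at most $4^N$ allocations, so the decreasing sets in the discrete version of~\eqref{eqn:Q} stabilize within $N4^N$ rounds.
This game can thus be decided in exponential time even when $T$ is written in binary.
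By Theorem~\ref{thm:crr}(a) and the time hierarchy theorem, the divisible game cannot.
\end{remark}

\subsection{Indefinite Defense on Undirected Graphs}

Guan et al.~\cite{guan} report three empirical observations on undirected graphs and leave their proofs open: Q-Prop converges within $N$ rounds, $\alpha_\infty$ is an integer, and $\alpha_\infty\le N$.
Our construction refutes the first two.

\begin{corollary}\label{cor:undirected}
There is a plain graph on which Q-Prop does not converge in finitely many rounds.
There is also a plain graph for which $\alpha_\infty$ is not an integer.
\end{corollary}

\begin{proof}
On $\graph_2$ the number of facets is unbounded, so the Q-sets never stabilize.

For the second claim, apply Theorem~\ref{thm:realization} with $d=1$, one letter $a$, and $\Gamma_a=\{(0,\delta)\}$, where $\delta=2^{-\ell}$.
The label of $\id$ would have to equal both $0$ and $\delta$.
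So $Z_1=\emptyset$ and $\alpha_\infty\ge\alpha_2>X$.

Now enlarge the reserve in the proof of Lemma~\ref{lmm:suf} by $2n\delta$, and place it as $\mu_v((0,0))+\delta\ones_{B_v}$ whenever the attacker is at a control node $v$.
This placement dominates both $\mu_v((0,0))$ and $\mu_v((0,\delta))$, so it passes every test of $v$.
It moves between boards along the edges of (E2) with $\beta=\beta'$.
The rest of the strategy is unchanged, and it now works forever.
Hence $\alpha_\infty\le X+2n\delta$.
Since $n=O(\ell)$, we get $X<\alpha_\infty<X+1$ for large $\ell$.
\end{proof}

The third observation holds on plain graphs, where one unit can stay on every node, but it fails without self-loops.
Take a star with $N-1\ge2$ leaves, all nodes key, and a self-loop only at the center.
While the attacker stays at the center, the defender needs $N-1$ units on the leaves and another $N-1$ at the center to replace them.
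Thus $\alpha_\infty\ge2N-2>N$.

\section{Open Problems}

Our graphs have control nodes of large degree, and we have not tried to make $\graph_2$ small.
We do not know whether Theorems~\ref{thm:size} and~\ref{thm:crr}(a,b) have analogues on planar graphs or on graphs of small degree, which are natural models of physical environments.
The graph in Theorem~\ref{thm:crr} is part of the input, so the cost of computing $\alpha_T$ on a fixed graph, as a function of $T$ alone, also remains open.

\section{Conclusion}

We showed that the dDAB game on undirected graphs can enforce arbitrary linear constraints along a tree of attacker histories.
As a result, its Q-sets can be doubly exponential in the horizon, and the exact finite-horizon problem is complete for doubly exponential time when the horizon is written in binary.
In the worst case, replacing explicit Q-set propagation by the game-tree linear program saves one exponential, and no exact algorithm improves on the resulting bound $N^{O(T)}$ by more than a constant factor in the exponent.

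\appendix

\section{Proof of Lemma~\ref{lmm:machine}}\label{appdx:machine}

\begin{proof}
Split the tape into two halves, each read away from the head, with the scanned cell first in the right half.
Encode a half $\beta_1\beta_2\cdots$ by $u=\sum_{j\ge1}2\beta_j3^{-j}\in[0,1]$.
Then $u\le1/3$ if $\beta_1=0$, and $u\ge2/3$ if $\beta_1=1$.
Removing a first symbol $\beta$ maps $u$ to $3u-2\beta$, and prepending $\beta$ maps $u$ to $(u+2\beta)/3$.
Number the states by positive integers, and represent a configuration in state $q$ by the vector $c=(1,q,u_{\mathrm{left}},u_{\mathrm{right}})$.
These vectors are nonnegative and bounded, and the initial one can be computed in quadratic time.

A \emph{rule} $\pi$ specifies a nonhalting state and the first symbols of both halves.
Exactly one rule applies to a nonhalting configuration, and none applies to a halting one.
When $\pi$ applies, the next configuration is $A_\pi c$ for a rational matrix $A_\pi$.
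Whether $\pi$ applies is expressed by four linear inequalities $E_\pi c\le0$, two for the state and one for each half.
If it does not apply, one of them is violated by at least $1/3$.
Scale $E_\pi$ so that this violation exceeds every entry of $A_\pi c$, for all configurations $c$.
The map
\[
c\ \longmapsto\ \sum_\pi\Big(A_\pi c-\big(\ones^\top(E_\pi c)_+\big)\ones\Big)_+
\]
then sends each nonhalting configuration to its successor and each halting configuration to $0$.

On nonnegative vectors, this map is a composition of three maps of the form $s\mapsto(W_js)_+$.
The first copies $c$ and computes all $(E_\pi c)_+$, the second computes the summands, and the third adds them.
Put
\[
W=\begin{bmatrix}0&0&W_3\\W_1&0&0\\0&W_2&0\end{bmatrix},\qquad s_0=(c_0,0,0),
\]
where $c_t$ denotes the configuration after $t$ steps.
Then $s_{3t}=(c_t,0,0)\ne0$ whenever $c_t$ is defined, and $s_{3h+3}=0$ if $c_h$ is halting.
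Since $0$ is a fixed point of~\eqref{eqn:relu}, both claims about halting follow.
All entries of all $s_t$ are bounded by a constant $\Lambda$ that depends only on the machine.
\end{proof}

\end{document}
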